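\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\W}{\mathsf W}
\newcommand{\St}{\mathfrak R}

\title{\bf Stability Limits of Tree-Based Models via Feature Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

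\begin{abstract}
We study how stable a tree-based classifier can be under the optimal transport (OT) criterion of Blanchet, Cui, Li and Liu, which accounts for data corruptions and sub-population shifts together. We assume that the features have bounded density with respect to a well-conditioned strongly log-concave law. The labels take finitely many values and are otherwise arbitrary. Fix a stability level and a tolerance on the error rate. We prove that every model built from $N$ axis-aligned splits, whatever its depth and aggregation rule, is matched by a model that uses only $O(N^{2/3})$ features. Conversely, every model on $m$ features is matched by one with $O(m^{3/2})$ distinct splits. Both exponents are optimal. A forest that averages the class probabilities of depth-$D$ trees is matched by a model on $O(D)$ features, however many trees it has. The constants are independent of the dimension but large; for the $N^{2/3}$ bound we show that the constant must grow exponentially in the inverse stability level. The main tool is a transport theorem: up to the tolerance, the label information outside $m$ features can be erased by moving each coordinate by $O(m^{-1/2})$ and adding a small Euclidean correction.
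\end{abstract}

\section{Introduction}
A classifier that is accurate on its test set may fail when its inputs are measured slightly differently, or when the population changes composition. \citet{BCLL} quantify this risk by the least cost of a perturbation that pushes the error rate up to a given threshold. Their experiments compare logistic regression and neural networks on tabular data, and they leave tree-based ensembles for future work. These are the leading models for such data \citep{GOV}. Rather than evaluate ensembles one at a time, we ask what any of them can achieve:

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}\centering\bf
Q: How stable can a tree-based model of a given size be?
\end{minipage}}
\medskip

Trees can make use of many features in two economical ways. (i) \emph{Aggregation}: a few thresholds per feature suffice to add up many weak signals, so $N$ splits can exploit order $N$ features. (ii) \emph{Adaptivity}: different inputs are routed to different features, so a tree of depth $D$ can exploit order $2^D$ features. We show that stability removes both economies. If the features are a sub-population of a well-conditioned strongly log-concave law (Assumption~\ref{ass}), and the stability level and error tolerance are fixed, the two counts fall to $N^{2/3}$ and $D$. The first count comes with a converse for every such distribution. Thus, up to the tolerance and a constant factor in the number of features, the best stability available from $N$ splits is the best stability available from $N^{2/3}$ features.

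Earlier work on the robustness of trees is mostly algorithmic. Attacking an ensemble is NP-hard \citep{KTJ}, and there are methods for robust training \citep{CZBH,AH}. For a given classifier, \citet{YL} evaluate the worst-case error under transport and reweighting from its margins. \citet{LMV} learn robust classifiers under strongly log-concave features, with no restriction to trees. Closer in spirit to our question, \citet{BS} bound the size of smooth models that interpolate noisy labels, and \citet{CWRLJ} identify limitations of pixel discretization.

The closest mathematical results are the junta theorem of \citet{Fri} and its continuous versions \citep{Aus,Bou}. They show that a function which is insensitive to $\ell_\infty$ perturbations of radius $a$ is close to a function of boundedly many coordinates. That number is exponential in a power of $1/a$, which gives nothing at the radius $a\approx N^{-1/3}$ that matters here. We prove that once a small Euclidean correction is allowed, perturbations of radius $a$ erase all but $O(a^{-2})$ features. This extends to arbitrary labels and dependent features an effect that \citet{TSETM} exhibited for shifted Gaussian features.

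The exponent $2/3$ then has a short explanation. Erasing all but $m$ features moves each coordinate by about $m^{-1/2}$. The whole displacement is not small, but a tree notices only the coordinates that cross a threshold, and the others can stay where they were. About $Nm^{-1/2}$ thresholds are crossed, at a cost of $1/m$ each. The total $Nm^{-3/2}$ is negligible when $m\gg N^{2/3}$.

\medskip\noindent\textbf{Notations.}\quad
We write $|\cdot|$ for the Euclidean norm or the cardinality, and $x_J$ for the coordinates of $x\in\R^d$ in $J\subseteq[d]$. The data $(X,Y)\in\R^d\times[k]$ have law $P$, with feature marginal $P_X$. A \emph{model} is a Borel map $f$ from $\R^d$ to the probability vectors on $[k]$. Its loss is $\ell_f(x,y)=1-f_y(x)$, which is the 0/1 loss when $f$ is deterministic, and $\err_Q(f)=\E_Q[\ell_f]$. We let $e_J$ be the least value of $\err_P(g)$ over models $g$ that depend only on $x_J$. The letter $c$ denotes positive universal constants.

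\section{Model Evaluation Framework}

\subsection{OT-based stability criterion and tree-based models}
Fix $\theta_1\in(0,\infty)$ and $\theta_2\in(0,\infty]$. Let $\mathrm{Div}$ be either the Kullback--Leibler divergence or the $\chi^2$-divergence. We use only that $\mathrm{Div}(\cdot\|P)$ is convex, vanishes at $P$, and dominates $\KL(\cdot\|P)$.

\begin{definition}[Stability]
A \emph{perturbation} of $P$ is a random triple $(X,X',Y)$. Its \emph{cost} is
\[
\theta_1\,\E|X'-X|^2+\theta_2\,\mathrm{Div}(\nu\|P),\qquad \nu=\Law(X,Y),
\]
and the \emph{error} of $f$ under it is $\E\,\ell_f(X',Y)$. It is a \emph{corruption} if $\nu=P$. We set
\[
\St(f,r)=\inf\{\text{cost}:\text{error}\ge r\},\qquad
V(f,s)=\sup\{\text{error}:\text{cost}\le s\}.
\]
\end{definition}

The quantity $\St$ is the criterion of \citet{BCLL} with their cost function (2.1). Indeed, weighting their (sample, density) coupling by the density variable gives a perturbation, and by Jensen's inequality that variable may be taken to be $d\nu/dP$. The function $V$ is the inverse of $\St$: if $\St(f,r)>s$ then $V(f,s)\le r$, and if $V(f,s)<r$ then $\St(f,r)\ge s$.

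\begin{assumption}\label{ass}
There are $B,\kappa\ge1$ and a probability measure $\mu=e^{-U}dx$ on $\R^d$, with $U$ smooth and $I_d\preceq\nabla^2U\preceq\kappa I_d$, such that $P_X\le B\mu$.
\end{assumption}

The lower bound on the Hessian fixes the unit of length. The features may be dependent, and their law may have gaps and several modes. After rescaling, for example, the assumption covers a mixture of two Gaussians with identity covariance and bounded separation, with $B$ and $\kappa$ independent of $d$. Nothing is assumed about $Y$ given $X$.

A \emph{split} is a test $x_i\le t$ or $x_i<t$. A \emph{tree of depth $D$} is a Borel procedure that reads at most $D$ features, choosing each from the values read so far, and outputs a probability vector determined by those values. Ordinary decision trees of depth $D$ are included.

\begin{definition}[Complexity]\label{def:cx}
For $n\ge1$, a model $f$ has \emph{complexity at most $n$} if one of the following holds.
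\begin{enumerate}[leftmargin=2.5em]
\item[(S)] $f$ is an arbitrary function of the outcomes of at most $n^{3/2}$ splits.
\item[(F)] $f$ is a finite convex combination of trees of depth at most $n$.
\item[(L)] Every prediction has a short local explanation: there is a Borel map $x\mapsto I(x)\subseteq[d]$ with $|I(x)|\le n$ such that $f(x')=f(x)$ whenever $x'_{I(x)}=x_{I(x)}$.
\end{enumerate}
\end{definition}

Case (S) covers boosted trees and majority votes with $N$ distinct splits, with $n=N^{2/3}$. It also covers any model, such as a neural network, applied to binned features. Case (F) covers random forests that average class probabilities, with no limit on the number of trees.

\subsection{Feature erasure and its interpretation}
Our first theorem says that, under a small corruption, a model of complexity $n$ does essentially no better than the Bayes rule on $O(n)$ features does on clean data. The same features work for all such models.

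\begin{theorem}[Feature erasure]\label{thm:erase}
Suppose that Assumption~\ref{ass} holds. Let $0<s\le\theta_1$, $\eps\in(0,1)$ and $n\ge1$. There is a set $J\subseteq[d]$ with
\[
|J|\le \exp\Big\{c\Big(\kappa^2+\frac{kB\theta_1}{\eps s}\Big)\Big\}\cdot n
\]
such that every model $f$ of complexity at most $n$ has error at least $e_J-\eps$ under some corruption of cost at most $s$. In particular,
\[
\St(f,r)\le s\qquad\text{for all } r\le e_J-\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:erase}. Taking the predictions of a model as the labels gives a statement about the model itself.

\begin{corollary}[Stable tree-based models use few features]\label{cor}
Suppose that Assumption~\ref{ass} holds, and let $\varrho,\eps\in(0,1)$. Let $f$ be a deterministic model of complexity at most $n$ that is constant on the ball of radius $\varrho$ around $X$ with probability at least $1-\beta$. Then, with probability at least $1-\beta-2\eps$, $f$ agrees with a fixed classifier that depends on at most $\exp\{c(\kappa^2+kB/(\eps\varrho)^2)\}\,n$ features.
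\end{corollary}

\begin{remark}[Other feature distributions]
Theorem~\ref{thm:erase} and Corollary~\ref{cor} remain true after each feature is transformed by a strictly increasing $1$-Lipschitz map. Pulling a model back preserves its complexity, pushing a corruption forward does not increase its cost, and $e_J$ is unchanged. This covers, for instance, the uniform law on $[0,1]^d$.
\end{remark}

\subsection{An equivalence between splits and features}
Theorem~\ref{thm:erase} compares perturbed error with clean error. The next theorem compares the two families of models under the same budget, with both kinds of perturbation allowed.

\begin{theorem}[$N$ splits are worth $N^{2/3}$ features]\label{thm:equiv}
Suppose that Assumption~\ref{ass} holds, and let $s,\eps>0$. There is a constant $C=C(s,\eps,\theta_1,\theta_2,k,B,\kappa)$ with the following properties.
\begin{enumerate}[(i)]
\item For every model $f$ of complexity at most $n$, there is a model $g$ depending on at most $Cn$ features with $V(g,s)\le V(f,s)+\eps$.
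\item For every model $g$ depending on $m$ features, there is a function $f$ of at most $Cm^{3/2}$ splits with $V(f,s)\le V(g,s)+\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. In either direction, if the given model has stability greater than $s$ at threshold $r$, the new model has stability at least $s$ at every threshold above $r+\eps$. This is what we mean by one model \emph{matching} another.

\begin{remark}[What is being counted]
The model $g$ in (i) may be randomized. The number of distinct splits is at most the number of nodes, so (i) is also a lower bound on the size of an ensemble. Part (ii) controls only the distinct splits, and representing $f$ may take many more nodes. For forests the converse of (i) is immediate, since a model on $m$ features is a tree of depth $m$ in our sense.
\end{remark}

\section{Sharpness on stylized examples}\label{sec:toy}
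In this section $X\sim\mathcal N(0,I_d)$ with $d\ge2$, and the labels are binary. The first example has many weak features. It shows that the two kinds of perturbation make different demands on the size of an ensemble.

\begin{proposition}[Weak features]\label{prop:weak}
Let $Y=\mathbb I\{\sum_iX_i>0\}$ and $r\in(0,1/2)$.
\begin{enumerate}[(i)]
\item For every $\beta\in(0,1)$, a thresholded sum of $C_\beta d$ stumps has clean error at most $\beta$. Against sub-population shifts alone, its stability at threshold $r$ is at least $\theta_2(r\log(1/\beta)-\log2)$.
\item Every function $f$ of $N$ splits has $\St(f,r)\le3\theta_1N/d^{3/2}$.
\item There are $s_*,C>0$, depending only on $r,\theta_1,\theta_2$, such that the linear classifier and a thresholded sum of $Cd^{3/2}$ stumps both have $\St(f,r)\ge s_*$.
\end{enumerate}
\end{proposition}

Here $e_J=\pi^{-1}\arccos\sqrt{|J|/d}$, which tends to $1/2$ if $|J|=o(d)$. By (iii), the exponent $2/3$ therefore cannot be lowered in Theorem~\ref{thm:erase} or Theorem~\ref{thm:equiv}(i), even if we count nodes. By (ii), the exponent $3/2$ in Theorem~\ref{thm:equiv}(ii) cannot be lowered either. Part (iii) also shows that the bound in terms of depth is specific to averaging: it fails for thresholded sums already at depth one.

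The second example is a one-sided box, as used for geometric influences by \citet{KMS}.

\begin{proposition}[Rare triggers]\label{prop:rare}
Let $\theta_2\ge\theta_1$, let $t$ be the median of $\max_iX_i$, and let $Y=\mathbb I\{\max_iX_i>t\}$. The model $f$ that computes $Y$ has $d$ splits and satisfies $V(f,s)<1/10$ for $s=c\theta_1/\log d$. On the other hand, $e_J\ge1/5$ whenever $|J|\le d/2$.
\end{proposition}

With $\eps=1/10$ and $n=d^{2/3}$, both Theorem~\ref{thm:erase} and Theorem~\ref{thm:equiv}(i) thus need more than $d/2=\frac12e^{c\theta_1/(3s)}n$ features. Hence the exponential dependence on $\theta_1/s$ in Theorem~\ref{thm:erase} has the right order. Both propositions are proved in Appendix~\ref{app:toy}.

\section{Closing Remarks}
Under Assumption~\ref{ass}, the stability attainable by a tree-based model is governed by a number of features: $N^{2/3}$ for $N$ splits, and $D$ for an averaged forest of depth $D$. The limit comes from the architecture, so no training procedure avoids it. A task that needs $m$ features calls for order $m^{3/2}$ splits, or order $m$ depth when trees are averaged. Our constants are large, and the results should be read as scaling laws for high-dimensional data. They do not give an algorithm for evaluating a particular ensemble. We leave open whether $N$ oblique splits are similarly limited to $O(N^{2/3})$ directions.

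\begin{thebibliography}{99}\small
\bibitem[Ambrosio et al.(2008)]{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem[Andriushchenko and Hein(2019)]{AH} M. Andriushchenko and M. Hein. Provably robust boosted decision stumps and trees against adversarial attacks. \emph{NeurIPS}, 2019.
\bibitem[Austin(2016)]{Aus} T. Austin. On the failure of concentration for the $\ell^\infty$-ball. \emph{Israel J. Math.}, 2016.
\bibitem[Bakry et al.(2014)]{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Blanchet et al.(2024)]{BCLL} J. Blanchet, P. Cui, J. Li and J. Liu. Stability evaluation via distributional perturbation analysis. arXiv:2405.03198, 2024.
\bibitem[Bouyrie(2017)]{Bou} R. Bouyrie. An unified approach to the junta theorem for discrete and continuous models. Preprint, 2017.
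\bibitem[Bubeck and Sellke(2021)]{BS} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem[Chen et al.(2019a)]{CZBH} H. Chen, H. Zhang, D. Boning and C.-J. Hsieh. Robust decision trees against adversarial examples. \emph{ICML}, 2019.
\bibitem[Chen et al.(2019b)]{CWRLJ} J. Chen, X. Wu, V. Rastogi, Y. Liang and S. Jha. Towards understanding limitations of pixel discretization against adversarial attacks. \emph{EuroS\&P}, 2019.
\bibitem[Chen et al.(2022)]{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Chernozhukov et al.(2017)]{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. Preprint, 2017.
\bibitem[Dacorogna and Moser(1990)]{DM} B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e C}, 1990.
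\bibitem[Friedgut(1998)]{Fri} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 1998.
\bibitem[Grinsztajn et al.(2022)]{GOV} L. Grinsztajn, E. Oyallon and G. Varoquaux. Why do tree-based models still outperform deep learning on typical tabular data? \emph{NeurIPS}, 2022.
\bibitem[Kantchelian et al.(2016)]{KTJ} A. Kantchelian, J. D. Tygar and A. D. Joseph. Evasion and hardening of tree ensemble classifiers. \emph{ICML}, 2016.
\bibitem[Keller et al.(2012)]{KMS} N. Keller, E. Mossel and A. Sen. Geometric influences. \emph{Ann. Probab.}, 2012.
\bibitem[Lange et al.(2026)]{LMV} J. Lange, C. Marcussen and A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
\bibitem[Lee et al.(2021)]{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
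\bibitem[O'Donnell and Servedio(2007)]{OS} R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 2007.
\bibitem[Tsipras et al.(2019)]{TSETM} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem[Yam and Lau(2026)]{YL} H. M. Yam and C. P. Lau. Move and reweight: Robust accuracy under joint distribution shifts reduces to margins. arXiv:2612.05369, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}
We use the following standard facts \citep{BGL}. If $\pi\propto e^{-\Psi}$ and $\Psi-|x|^2/(2\alpha)$ is convex, then the Poincar\'e, log-Sobolev and Talagrand inequalities hold:
\[
\mathrm{Var}_\pi(u)\le\alpha\,\E_\pi|\nabla u|^2,\qquad
\KL(\nu\|\pi)\le\frac\alpha2\,\E_\nu\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2,\qquad
W_2^2(\nu,\pi)\le2\alpha\,\KL(\nu\|\pi).
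\]
They apply with $\alpha=1$ to $\mu$ and to each conditional law $\mu(\cdot\,|\,x_J)$. The marginals $\mu_J$ are log-concave by Pr\'ekopa's theorem. The operator $\cL=\nabla^*\nabla$, that is, $\cL u=-\sum_i\partial_i^2u+\nabla U\cdot\nabla u$, is nonnegative and essentially self-adjoint on $C_c^\infty\subset L^2(\mu)$, with form domain $H^1(\mu)$. It is hypercontractive: $\|e^{-t\cL}\|_{L^2\to L^4}\le1$ when $e^{2t}=3$.

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, summed over components. We put $\Lambda=\mu\otimes\mathrm{Unif}[k]$. For laws on $\R^d\times[k]$, $\W$ is the $2$-Wasserstein distance over couplings that preserve the label.

We also use two elementary properties of perturbations.
\begin{enumerate}[leftmargin=2.8em]
\item[(P1)] A mixture of perturbations costs at most the average of their costs. Mixing with the trivial perturbation gives $V(f,(1-\eps)s)\ge V(f,s)-\eps$.
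\item[(P2)] If $\nu$ is kept and $(\E|X'-X|^2)^{1/2}$ increases by at most $b$, then the square root of the cost increases by at most $\sqrt{\theta_1}\,b$.
\end{enumerate}

\begin{lemma}[Spectral cutoff]\label{lem:cut}
There is a universal $c_0\ge1$ such that, for each $q\ge1$, some self-adjoint contraction $S$ of $L^2(\mu)$ satisfies $\|Su\|_{L^4}\le3^q\|u\|$ and, for $u\in H^1(\mu)$,
\[
\|u-Su\|\le q^{-1/2}\|\nabla u\|,\qquad
\|\nabla Su\|\le\|\nabla u\|,\qquad
\|\nabla Su-S\nabla u\|\le\frac{c_0\kappa}{q}\|\nabla u\|.
\]
Here $S$ acts on vector fields componentwise.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and let $S=\chi(\cL/q)$. The first two displayed bounds follow from the spectral theorem. For $e^{2t}=3$ we have $\|e^{t\cL}S\|_{L^2\to L^2}\le3^q$, and hypercontractivity gives the $L^4$ bound.

Let $\vec\cL=\cL+\nabla^2U$, acting on vector fields. It is a bounded perturbation of $\cL$, so it is self-adjoint with core $C_c^\infty$. On smooth compactly supported functions and fields we have $\nabla\cL=\vec\cL\nabla$ and $\nabla^*\vec\cL=\cL\nabla^*$. For $z\notin\R$, $u_z=(\cL-z)^{-1}u$ and a field $F\in C_c^\infty$, it follows that
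\[
\langle\nabla u_z,(\vec\cL-\bar z)F\rangle=\langle u_z,(\cL-\bar z)\nabla^*F\rangle=\langle\nabla u,F\rangle .
\]
Thus $\nabla(\cL-z)^{-1}u=(\vec\cL-z)^{-1}\nabla u$. Resolvents generate a dense subalgebra of $C_0(\R)$ and $\nabla$ is closed, so $\nabla Su=\chi(\vec\cL/q)\nabla u$. Duhamel's formula bounds the operator norm of $e^{it\vec\cL}-e^{it\cL}$ by $\kappa|t|$. Fourier inversion of $\chi$ then bounds that of $\chi(\vec\cL/q)-\chi(\cL/q)$ by $c_0\kappa/q$.
\end{proof}

For $\tau>0$ let $\pi_z(dx)\propto e^{-|x-z|^2/(2\tau)}\mu(dx)$. Let $K$ be the Markov kernel that, from $x$, draws $Z\sim\mathcal N(x,\tau I_d)$ and then a point from $\pi_Z$. It preserves $\mu$, and it acts on labelled laws by keeping the label. This is the proximal sampler of \citet{LST}. Part (i) below is known \citep{CCSW}. Part (iv) adapts the bound of \citet{OS} on the linear Fourier coefficients of a decision tree.

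\begin{lemma}[Smoothing]\label{lem:K}
For laws $Q,Q'$ on $\R^d\times[k]$,
\begin{enumerate}[(i)]
\item $\W(QK,Q'K)\le\W(Q,Q')$;
\item $\W^2(Q,QK)\le2\tau\,\KL(Q\|\Lambda)$;
\item $\KL(QK\|\Lambda)\le\log k+\W^2(Q,\mu\otimes Q_Y)/(2\tau)$, where $Q_Y$ is the label marginal.
\end{enumerate}
These use only the log-concavity of $\mu$. If $\varphi:\R^d\to[0,1]$ is computed by a tree of depth $D$, then for all $x,v\in\R^d$,
\begin{enumerate}[(i),start=4]
\item $|K\varphi(x+v)-K\varphi(x)|\le\sqrt{(\kappa+1/\tau)D}\,\|v\|_\infty+\kappa\sqrt\tau\,|v|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $\pi_z$ satisfies the three inequalities above with $\alpha=\tau$. Let $b_z$ be its mean. Talagrand's inequality in both directions gives
\[
W_2^2(\pi_z,\pi_{z'})\le\tau\big(\KL(\pi_z\|\pi_{z'})+\KL(\pi_{z'}\|\pi_z)\big)=(z-z')\cdot(b_z-b_{z'})\le|z-z'|\,W_2(\pi_z,\pi_{z'}).
\]
So both steps of $K$ are nonexpansive.

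(ii) Let $(X,Y)\sim Q$, and let $Z$ be the noisy copy of $X$. The laws $Q$ and $QK$ are mixtures, over $(Z,Y)$, of $\Law(X|Z,Y)$ and $\pi_Z$ respectively. Hence $\W^2(Q,QK)\le2\tau\,\E\,\KL(\Law(X|Z,Y)\|\pi_Z)$. By the chain rule, this expectation is at most $\KL(Q\|\Lambda)$.

(iii) Condition on the label, which contributes at most $\log k$. Then use $\mu K=\mu$, joint convexity, and the data processing bound $\KL(\delta_xK\|\delta_{x'}K)\le|x-x'|^2/(2\tau)$.

(iv) It suffices to bound the derivative of $z\mapsto\pi_z(\varphi)$ in the direction $v$. With $\Psi(x)=U(x)+|x-z|^2/(2\tau)$ and $X\sim\pi_z$, this derivative is
\[
\mathrm{Cov}(\varphi,\,v\cdot X/\tau)=\E[\varphi\;v\cdot\nabla\Psi]-\mathrm{Cov}(\varphi,\,v\cdot\nabla U).
\]
By the Poincar\'e inequality, the last term is at most $\kappa\sqrt\tau|v|$ in absolute value. Write $v=v'+v''$, where $v'$ is the restriction of $v$ to the features that the tree reads on input $X$. The event that it reads exactly the set $I$ depends only on $X_I$, and so does $\varphi$ on that event. Integrating by parts in the unread coordinates gives
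\[
\E[\varphi\;v''\cdot\nabla\Psi]=0,\qquad
\E[(w\cdot\nabla\Psi)(v''\cdot\nabla\Psi)]=\E[w^\top\nabla^2\Psi\,v'']\quad\text{for }w\in\{v,v''\}.
\]
Also $\E(v\cdot\nabla\Psi)^2=\E[v^\top\nabla^2\Psi\,v]$. Expanding $v'=v-v''$, we obtain
\[
\E(v'\cdot\nabla\Psi)^2=\E[v'^\top\nabla^2\Psi\,v']\le(\kappa+1/\tau)D\|v\|_\infty^2.
\]
Since $\E[\varphi\;v\cdot\nabla\Psi]=\E[\varphi\;v'\cdot\nabla\Psi]$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The transport theorem}\label{app:transport}
In this subsection $B,n\ge1$ and $\eps,\delta\in(0,1]$ are arbitrary, and
\begin{equation}\label{eq:q}
q=\Big\lceil c_0^2\kappa^2+\frac{64kB}{\eps\delta}\Big\rceil,\qquad m=q^8\,324^q\,n,\qquad a=q^{-3}n^{-1/2}.
\end{equation}
Call a law $Q$ on $\R^d\times[k]$ \emph{$B$-regular} if $Q_X\le B\mu$. Its densities $\rho_y=dQ(\cdot,y)/d\mu$ then satisfy $\sum_y\|\rho_y\|^2\le B$. For any $Q$ and $J\subseteq[d]$, the \emph{erased law} $Q^J$ keeps $(X_J,Y)$ and redraws the other features from $\mu(\cdot\,|\,X_J)$.

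Let $Q$ be $B$-regular. The difference $Q^J-Q$ has densities $h_y=\E_\mu[\rho_y|X_J]-\rho_y$, and $\|h\|^2\le B$. By the conditional Poincar\'e inequality,
\[
|\langle h_y,u\rangle|=|\langle h_y,u-\E_\mu[u|X_J]\rangle|\le\|h_y\|\,\|\nabla_{J^c}u\|.
\]
The Riesz representation theorem therefore gives a \emph{flux} $F=(F_{y,i})_{y\in[k],i\in[d]}$ with
\begin{equation}\label{eq:flux}
\langle h_y,u\rangle=\langle F_y,\nabla u\rangle\ \text{ for all }u\in H^1(\mu),\qquad \|F\|^2\le B,\qquad F_{y,i}=0\ \text{ for }i\in J.
\end{equation}
Fix one such flux for each pair $(Q,J)$. Call feature $i$ \emph{heavy} if $\sum_y\|F_{y,i}\|^2>B/m$. There are at most $m$ heavy features, and none lies in $J$.

A \emph{chain} is built as follows. Start with $J_1=\emptyset$. For $t=1,\dots,q$, choose any $B$-regular law $Q_t$, possibly depending on $J_t$, and obtain $J_{t+1}$ by adding to $J_t$ the heavy features of $(Q_t,J_t)$. Then
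\begin{equation}\label{eq:size}
|J_t|\le qm\le e^{cq}n .
\end{equation}
Put $\bar Q=q^{-1}\sum_tQ_t$ and $\tilde Q=q^{-1}\sum_tQ_t^{J_t}$.

\begin{theorem}[Transport by small coordinate moves]\label{thm:transport}
For every chain there are $(X,Y)\sim\bar Q$ and random vectors $\Delta,\Gamma$ such that
\[
\|\Delta\|_\infty\le a,\qquad \E|\Delta|^2\le q,\qquad \E|\Gamma|^2\le\delta/4,\qquad
\Law(X+\Gamma+\Delta,Y)\le\tilde Q+\eps\Lambda .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: averaging makes the heavy part small.} Let $h$ be the density of $\tilde Q-\bar Q$, so that $\|h\|^2\le B$. The average of the $q$ fluxes \eqref{eq:flux} is a flux for $h$. Write it as $F+F^{\rm hv}$, where $F^{\rm hv}$ is the average of their heavy parts. These parts occupy the disjoint sets of coordinates $J_{t+1}\setminus J_t$, so they are orthogonal. Hence
\[
\|F^{\rm hv}\|^2\le B/q,\qquad\|F\|^2\le B,\qquad\|F_{y,i}\|^2\le B/m\quad\text{for all }y,i.
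\]

\emph{Step 2: from mean-square bounds to pointwise bounds.} Let $S$ be as in Lemma~\ref{lem:cut}. For $u\in H^1(\mu)$,
\[
\langle h_y,u\rangle-\langle SF_y,\nabla u\rangle
=\langle h_y,u-Su\rangle+\langle F^{\rm hv}_y,\nabla Su\rangle+\langle F_y,\nabla Su-S\nabla u\rangle .
\]
Since $c_0\kappa\le\sqrt q$, the right side is at most $(q^{-1/2}\|h_y\|+\|F_y^{\rm hv}\|+q^{-1/2}\|F_y\|)\|\nabla u\|$ in absolute value. It therefore equals $\langle G^0_y,\nabla u\rangle$ for a field $G^0$ with $\|G^0\|\le3\sqrt{B/q}$.

Let $F'_{y,i}$ equal $SF_{y,i}$ where $|SF_{y,i}|\le18^q\|F_{y,i}\|$, and $0$ elsewhere. For $F_{y,i}\ne0$, the $L^4$ bound gives
\[
\|SF_{y,i}-F'_{y,i}\|^2\le\frac{\|SF_{y,i}\|_{L^4}^4}{324^q\|F_{y,i}\|^2}\le4^{-q}\|F_{y,i}\|^2 .
\]
With $G=G^0+SF-F'$, we conclude that $\langle h_y,u\rangle=\langle F'_y+G_y,\nabla u\rangle$ for all $u$, where
\begin{equation}\label{eq:flat}
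\|G\|^2\le16B/q,\qquad\|F'\|^2\le B,\qquad\sup_x|F'_{y,i}(x)|\le18^q\sqrt{B/m}.
\end{equation}

\emph{Step 3: from fluxes to displacements.} We interpolate linearly, as in \citet{DM}. Let $\bar\rho$ be the density of $\bar Q$, and for $\lambda\in[0,1]$ put
\[
\rho^\lambda_y=\bar\rho_y+\lambda h_y+\eps/k\ \ge\ \eps/k,\qquad v_y^\lambda=(F'_y+G_y)/\rho_y^\lambda .
\]
For each $y$, the measures $\rho_y^\lambda\mu$ have constant mass and solve the continuity equation with velocity $v_y^\lambda$. Moreover, $\int_0^1\!\int|v_y^\lambda|^2\rho_y^\lambda\,d\mu\,d\lambda<\infty$. The superposition principle \citep[Theorem~8.2.1]{AGS} states that a weakly continuous solution with this integrability consists of the time marginals of a measure on absolutely continuous integral curves of the velocity. We thus get a measure of mass $1+\eps$ on labelled curves $((x_\lambda),y)$ with $\dot x_\lambda=v^\lambda_y(x_\lambda)$.

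Multiply this measure by $\bar\rho_y(x_0)/\rho^0_y(x_0)\le1$. The result is a probability measure under which $(X,Y)=(x_0,y)$ has law $\bar Q$, and $(x_\lambda,y)$ has density at most $\rho^\lambda$. In particular, $\Law(x_1,y)\le\tilde Q+\eps\Lambda$. We have $x_1=X+\Gamma+\Delta$ with
\[
\Delta=\int_0^1\frac{F'_y}{\rho_y^\lambda}(x_\lambda)\,d\lambda,\qquad
\Gamma=\int_0^1\frac{G_y}{\rho_y^\lambda}(x_\lambda)\,d\lambda .
\]
By Jensen's inequality, \eqref{eq:q} and \eqref{eq:flat},
\[
\E|\Gamma|^2\le\frac k\eps\|G\|^2\le\frac\delta4,\qquad
\E|\Delta|^2\le\frac{kB}\eps\le q,\qquad
\|\Delta\|_\infty\le\frac k\eps18^q\sqrt{\frac Bm}\le\frac{q\,18^q}{\sqrt m}=a.\qedhere
\]
\end{proof}

The next proposition shows that, against a tree-based model, almost nothing has to be paid for $\Delta$. Let $f$ have complexity at most $n$. Put $\hat f=f$ in cases (S) and (L), and $\hat f=Kf$ with $\tau=q^{-4}$ in case (F). Note that $\hat f$ does not depend on the chain.

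\begin{proposition}\label{prop:attack}
For every chain there is a triple $(X,X',Y)$ with $(X,Y)\sim\bar Q$,
\[
\E|X'-X|^2\le\delta,\qquad \E\,\ell_f(X',Y)\ge\err_{\tilde Q}(\hat f)-2\eps .
\]
\end{proposition}

\begin{proof}
Let $\tilde X=X+\Gamma+\Delta$ be given by Theorem~\ref{thm:transport}. The law of $(\tilde X,Y)$ is within $\eps$ of $\tilde Q$ in total variation, so
\begin{equation}\label{eq:tv}
\E\,\ell_{\hat f}(\tilde X,Y)\ge\err_{\tilde Q}(\hat f)-\eps .
\end{equation}

\emph{Case (S).} Let $I$ be the set of features $i$ that have a threshold within distance $a$ of $\tilde X_i$. Under $\mu$, the conditional density $p$ of one coordinate given the others satisfies $(\log p)''\ge-\kappa$. Expanding at its mode and integrating shows that $p\le\sqrt{\kappa/(2\pi)}$. As $\Law(\tilde X)\le2B\mu$,
\[
\E|I|\le n^{3/2}\cdot2B\cdot2a\sqrt{\kappa/(2\pi)}\le2B\sqrt\kappa\,q^{-3}n\le n .
\]
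Let $\Delta'$ agree with $\Delta$ on $I$ and vanish elsewhere, and put $X'=X+\Gamma+\Delta'$. Every split has the same outcome at $X'$ as at $\tilde X$, so $f(X')=f(\tilde X)$. Also $\E|\Delta'|^2\le na^2=q^{-6}\le\delta/4$, so $\E|X'-X|^2\le\delta$. Now apply \eqref{eq:tv}.

\emph{Case (L).} Use the same construction with $I=I(\tilde X)$.

\emph{Case (F).} Let $Q'=\Law(X+\Gamma,Y)$. Since $\KL(\bar Q\|\Lambda)\le\log(kB)$, Lemma~\ref{lem:K}(i) and (ii) give
\[
\W(\bar Q,Q'K)\le\sqrt{2\tau\log(kB)}+\sqrt\delta/2\le\sqrt\delta .
\]
Take as the triple an optimal coupling of $\bar Q$ and $Q'K$. The error of $f$ under it is $\err_{Q'K}(f)=\err_{Q'}(\hat f)$. By Lemma~\ref{lem:K}(iv), averaged over the trees, this differs from $\E\,\ell_{\hat f}(\tilde X,Y)$ by at most
\[
\sqrt{2n/\tau}\;a+\kappa\sqrt\tau\,\E|\Delta|\le(\sqrt2+1)/q\le\eps .
\]
Now apply \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erase} and Corollary~\ref{cor}}\label{app:erase}
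\begin{proof}
Apply Appendix~\ref{app:transport} with $\delta=s/\theta_1$ and with $\eps/2$ in place of $\eps$. Build the chain with $Q_t=P$ for all $t$, and let $J=J_q$. This set does not depend on $f$, and \eqref{eq:q} and \eqref{eq:size} give the bound on its size. Since $J_t\subseteq J$ for $t\le q$,
\[
\err_{P^{J_t}}(\hat f)=\err_P\big(\E_\mu[\hat f\,|\,X_{J_t}]\big)\ge e_J .
\]
Proposition~\ref{prop:attack} now gives the required corruption.

For the corollary, take $Y$ to be the prediction of $f$ at $X$, and let $\theta_1=1$ and $s=\eps\varrho^2$. By Markov's inequality, a corruption of cost at most $s$ changes the prediction with probability at most $\beta+\eps$. Hence $e_J\le\beta+2\eps$, and the Bayes rule based on $X_J$ is the required classifier.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
\begin{proof}
We may assume $\eps\le1/2$, and it suffices to prove both parts with $6\eps$ in place of $\eps$. Put $s_0=(1-\eps)s$ and $H=s/\theta_2+\log(kB)$. Since $P\le kB\Lambda$, every perturbation of cost at most $s$ has $\KL(\nu\|\Lambda)\le H$.

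\medskip
(i) Choose $\tau>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:budget}
\sqrt{s_0}+\sqrt{2\theta_1\tau H}+\sqrt{\theta_1\delta}\le\sqrt s .
\end{equation}
Define
\[
H'=\log k+\frac{s/\theta_1+2H}{\tau}+2H+\frac{\kappa^2s}{\theta_1},\qquad b=e^{(H'+1)/\eps}.
\]
We use Appendix~\ref{app:transport} with $2b$ in place of $B$. This fixes $q$ and $\hat f$. For $J\subseteq[d]$, let $K_J$ be the kernel of Lemma~\ref{lem:K} for the marginal $\mu_J$, with the $\tau$ chosen in \eqref{eq:budget}. Define
\[
g_J=K_J\,\E_\mu[\hat f\,|\,X_J].
\]
This model depends only on $x_J$. We will show that one of the models $g_{J_t}$ along a suitable chain has the required property.

\emph{Step 1: smoothing an attack on $g_J$.} Take a perturbation $(X,X',Y)$ of cost at most $s_0$ under which $g_J$ has error at least $V(g_J,s)-2\eps$. It exists by (P1). Let $(X''_J,Y)$ have law $\Law(X'_J,Y)K_J$ and be optimally coupled with $(X_J,Y)$. Take $X''_J$ conditionally independent of $X_{J^c}$ given $(X_J,Y)$. Set $X''=(X''_J,X_{J^c})$ and $Q=\Law(X'',Y)$. By the definition of $g_J$,
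\begin{equation}\label{eq:gJ}
\err_{Q^J}(\hat f)\ge V(g_J,s)-2\eps .
\end{equation}
Lemma~\ref{lem:K}(i) and (ii) give $(\E|X''-X|^2)^{1/2}\le(\E|X'-X|^2)^{1/2}+\sqrt{2\tau H}$. By (P2), the perturbation $(X,X'',Y)$ costs at most $s_1=(\sqrt{s_0}+\sqrt{2\theta_1\tau H})^2\le s$.

\emph{Step 2: $\KL(Q\|\Lambda)\le H'$.} By Talagrand's inequality, $\Law(X'_J,Y)$ is within $\W$-distance $\sqrt{s/\theta_1}+\sqrt{2H}$ of $\mu_J\otimes\Law(Y)$. By Lemma~\ref{lem:K}(iii), the marginal $(X''_J,Y)$ contributes at most $\log k+(s/\theta_1+2H)/\tau$ to $\KL(Q\|\Lambda)$.

For the other coordinates, let $\gamma=\mu(\cdot\,|\,x_J)$ and $\gamma''=\mu(\cdot\,|\,x''_J)$. The function $\log(d\gamma/d\gamma'')$ is $L$-Lipschitz with $L=\kappa|x_J-x''_J|$. For any law $\omega$ on $\R^{J^c}$, the log-Sobolev and Talagrand inequalities give
\[
\KL(\omega\|\gamma'')\le\KL(\omega\|\gamma)+\KL(\gamma\|\gamma'')+L\,W_2(\omega,\gamma)\le2\,\KL(\omega\|\gamma)+L^2 .
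\]
Apply this to $\omega=\Law(X_{J^c}|X_J,Y)$ and take expectations. By conditional independence, convexity and the chain rule, these coordinates contribute at most $2H+\kappa^2s/\theta_1$. This proves the claim.

\emph{Step 3: truncation.} Let $p=dQ_X/d\mu$. Then $\int p\,(\log p)_+\,d\mu\le H'+1$, so $Q(p>b)\le\eps$. The conditional law $Q^\circ=Q(\cdot\,|\,p\le b)$ is $2b$-regular, and $Q\ge(1-\eps)Q^\circ$. By \eqref{eq:gJ},
\begin{equation}\label{eq:gJ2}
\err_{(Q^\circ)^J}(\hat f)\ge V(g_J,s)-3\eps .
\end{equation}

\emph{Step 4: combining the attacks.} Build the chain in which $Q_t$ is the law $Q^\circ$ obtained from $J=J_t$. Mix the $q$ corresponding perturbations $(X,X'',Y)$ uniformly. By (P1) the mixture costs at most $s_1$, and its output law dominates $(1-\eps)\bar Q$. Move this part of the output further by the coupling in Proposition~\ref{prop:attack}. By (P2) and \eqref{eq:budget}, the total cost is at most $s$. Using \eqref{eq:gJ2}, we obtain
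\[
V(f,s)\ge(1-\eps)\big(\err_{\tilde Q}(\hat f)-2\eps\big)\ge\min_{t\le q}V(g_{J_t},s)-6\eps .
\]
By \eqref{eq:size}, each $g_{J_t}$ depends on at most $e^{cq}n$ features. The number $q$ depends only on the parameters listed in the theorem.

\medskip
(ii) Let $g$ depend on $x_J$, with $|J|=m\ge1$. Translate so that $\mu$ is centered. The log-Sobolev inequality makes each coordinate subgaussian, so $\E_P(1+|X_i|)^4\le cB$.

Let $\psi(t)=t/(1+|t|)$ and $h>0$. Define $T(t)$ by rounding $\psi(t)$ toward zero to a multiple of $h$ and applying $\psi^{-1}$. Then $T$ is a step function with at most $2/h$ thresholds, and $|T(t)-t|\le h(1+|t|)^2$. Let $f$ apply $T$ to each feature in $J$ and then apply $g$. It is a function of at most $2m/h$ splits.

Take any perturbation $(X,X',Y)$ of cost at most $s_0$, and consider the event
\[
A=\Big\{\sum_{i\in J}(1+|X_i|)^4\le Lm\Big\}\cap\{|X'-X|^4\le L\}.
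\]
We have the standard bound
\begin{equation}\label{eq:kl}
\nu(E)\log(1/P(E))\le\KL(\nu\|P)+\log2 .
\end{equation}
Together with Markov's inequality, it shows that $A$ has probability at least $1-\eps$ for some $L=L(s,\eps,\theta_1,\theta_2,B)$. On $A$,
\[
\sum_{i\in J}|T(X_i')-X'_i|^2\le h^2\sum_{i\in J}(1+|X'_i|)^4\le16h^2Lm .
\]
Choose $h=(\sqrt s-\sqrt{s_0})/(4\sqrt{\theta_1Lm})$, so that $2m/h\le Cm^{3/2}$. On the event $A$, apply $T$ to the coordinates of $X'$ in $J$. By (P2) the new perturbation costs at most $s$. On $A$, the loss of $g$ under it equals the loss of $f$ under the old one. Hence $V(g,s)\ge V(f,s_0)-\eps\ge V(f,s)-2\eps$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:weak} and~\ref{prop:rare}}\label{app:toy}
Suppose that $Y=\mathbb I\{u(X)>0\}$ with $u$ $1$-Lipschitz, and that $f$ predicts $\mathbb I\{u(x)>0\}$. An error requires $|u(X)|\le\varrho$ or $|X'-X|>\varrho$. Pinsker's and Markov's inequalities therefore give
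\begin{equation}\label{eq:margin}
V(f,s)\le P(|u(X)|\le\varrho)+\sqrt{\frac{s}{2\theta_2}}+\frac{s}{\theta_1\varrho^2}\qquad\text{for all }\varrho>0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $Z=d^{-1/2}\sum_iX_i$.

(i) Take an odd step function $T$ with finitely many steps and $\E(T(X_1)-X_1)^2\le\beta^3/8$. The sum $d^{-1/2}\sum_iT(X_i)$ approximates $Z$ with the same mean squared error. Its sign is therefore wrong with probability at most $P(|Z|\le\beta/2)+\beta/2\le\beta$. The stability bound follows from \eqref{eq:kl}.

(ii) Let $Z'$ be an independent standard normal variable, and put $\tilde X_i=X_i+(Z'-Z)/\sqrt d$. Then $\tilde X$ is independent of $Y$, so $\E\,\ell_f(\tilde X,Y)=1/2$. Let $X'_i=\tilde X_i$ if a split on feature $i$ separates $X_i$ from $\tilde X_i$, and let $X_i'=X_i$ otherwise. Then $f(X')=f(\tilde X)$. Given $(Z,Z')$, each $X_i$ is normal with variance $1-1/d\ge1/2$, so its density is at most $\pi^{-1/2}$. Hence
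\[
\E|X'-X|^2\le\frac{N\,\E|Z'-Z|^3}{\sqrt\pi\,d^{3/2}}=\frac{8N}{\pi d^{3/2}}\le\frac{3N}{d^{3/2}} .
\]

(iii) By \eqref{eq:margin}, the linear classifier $g$ has $V(g,s_*)\le r/3$ for some $s_*=s_*(r,\theta_1,\theta_2)>0$. Apply Theorem~\ref{thm:equiv}(ii) with $\eps=r/3$. The model constructed in its proof predicts $\mathbb I\{\sum_iT(x_i)>0\}$, which is a thresholded sum of at most $Cd^{3/2}$ stumps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Nazarov's inequality \citep{CCK} gives $P(|\max_iX_i-t|\le\varrho)\le2\varrho(\sqrt{2\log d}+2)$. Take $\varrho=1/(80(\sqrt{2\log d}+2))$ and $s\le\theta_1\varrho^2/40$. Then each term in \eqref{eq:margin} is at most $1/40$.

If a feature in $J$ exceeds $t$, then $Y=1$. On the complementary event, $Y$ is conditionally independent of $X_J$, and the two labels have masses $1/2$ and $2^{-|J|/d}-1/2$. Thus $e_J=2^{-|J|/d}-1/2$, which is at least $1/5$ when $|J|\le d/2$.
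\end{proof}

\end{document}
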